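# A short averaging proof of the convergence of the multi-step hybrid viscosity method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of Latif, Ceng and Ansari for a solvable system of two variational inequalities in a Hilbert space, constrained by a monotone equilibrium problem and finitely many fixed point problems for nonexpansive mappings. The distance to the solution is controlled by two weighted means of the iterates, and an ergodic argument puts the weak cluster points of these means in the constraint set. Asymptotic regularity of the iterates is not needed. We keep the original conditions on the two viscosity parameters, but the resolvent parameters need only stay away from $0$, and the relaxation parameters away from $0$ and $1$. The companion theorem for a triple hierarchical problem, which assumes that the weak cluster points of the iterates solve the lower-level inequality, follows in a few lines without its error bound hypothesis.

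**MSC:** 49J40; 47H05; 47H09; 47H25

**Keywords:** hybrid viscosity method; systems of variational inequalities; equilibrium problems; nonexpansive mappings; weighted means

## 1 Introduction and formulations

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. We write $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$, and $\omega_w(x_n)$ for the set of weak cluster points of a sequence. The following data are fixed:

- nonexpansive mappings $S,T,S_1,\dots,S_N:C\to C$ and a $\rho$-contraction $f:C\to H$, $0\le\rho<1$;
- a $\kappa$-Lipschitzian, $\eta$-strongly monotone mapping $F:C\to H$, where $\kappa,\eta>0$;
- numbers $0<\mu<2\eta/\kappa^2$ and $0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$;
- bifunctions $\Theta,h:C\times C\to\mathbb R$, with sum $G=\Theta+h$.

Let $EP(G)$ be the set of $x\in C$ with $G(x,y)\ge0$ for all $y\in C$. We assume that
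$$\Omega=\operatorname{Fix}(T)\cap\bigcap_{i=1}^N\operatorname{Fix}(S_i)\cap EP(G)\neq\emptyset .$$

Marino, Muglia and Yao [2] approximated points of such a set by a multi-step viscosity scheme. Ceng, Ansari and Yao [3] treated triple hierarchical variational inequalities by a hybrid steepest-descent scheme. Latif, Ceng and Ansari [1] joined the two methods in order to solve the following problems.

**Problem 1.1** Find $x^*\in\Omega$ satisfying
$$\langle(\mu F-\gamma f)x^*,x-x^*\rangle\ge0\quad\text{and}\quad\langle(\mu F-\gamma S)x^*,x-x^*\rangle\ge0,\qquad\forall x\in\Omega. \tag{1.1}$$

**Problem 1.2** Let $\Xi$ consist of the points $z\in\Omega$ with $\langle(\mu F-\gamma S)z,x-z\rangle\ge0$ for all $x\in\Omega$. Find $x^*\in\Xi$ satisfying
$$\langle(\mu F-\gamma f)x^*,x-x^*\rangle\ge0,\qquad\forall x\in\Xi. \tag{1.2}$$

We make two standing assumptions on $G$.

(E1) $G$ is monotone: $G(x,y)+G(y,x)\le0$ for all $x,y\in C$.

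(E2) For each $x\in C$ and $r>0$, some $u\in C$ satisfies
$$G(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\qquad\forall y\in C. \tag{1.3}$$

Assumption (E2) only says that the algorithm below is defined for every starting point and every choice of parameters.

Both assumptions hold in the setting of [1]. There $\Theta$ and $h$ are monotone, vanish on the diagonal and are convex in the second variable. In addition, $\Theta$ is upper hemicontinuous in the first variable and lower semicontinuous in the second, and $h$ is weakly upper semicontinuous in the first. Finally, for each $x\in C$ and $r>0$ there are a bounded set $K\subset C$ and $z_0\in K$ such that $-\Theta(z_0,z)+h(z,z_0)+\frac1r\langle z_0-z,z-x\rangle<0$ for $z\in C\setminus K$. Under these hypotheses (E2) is the existence statement of [2, Lemma 2.2]; see also [4]. Remark 3.1 shows that our proof of the main theorem of [1] does not depend even on this result.

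**Algorithm 1.1** ([1]) Choose $x_1\in C$, numbers $\lambda_n,\alpha_n,\beta_{n,i}\in(0,1)$, and numbers $r_n$ with $\inf_n r_n>0$. For $n\ge1$, let $u_n$ solve (1.3) with $x=x_n$ and $r=r_n$, and put
$$\begin{cases}
y_{n,0}=u_n,\qquad y_{n,i}=\beta_{n,i}S_iu_n+(1-\beta_{n,i})y_{n,i-1},\quad i=1,\dots,N,\\
z_n=\lambda_n\gamma\big(\alpha_nf(x_n)+(1-\alpha_n)Sx_n\big)+(I-\lambda_n\mu F)Ty_{n,N},\\
x_{n+1}=P_Cz_n .
\end{cases} \tag{1.4}$$

The main result of [1], Theorem 3.1 there, gives strong convergence to the solution of Problem 1.1, when one exists, under a list of conditions on the parameters. Its proof follows the pattern familiar from Wittmann [5] and Xu [6]. It compares consecutive iterations to obtain $\|x_{n+1}-x_n\|\to0$, deduces that every residual vanishes, and applies demiclosedness and a lemma on recursive inequalities. The comparison requires control of the successive differences of all the parameters.

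Two shortcuts are known for schemes of this kind. Aoyama and Kimura [7] reduce hybrid steepest-descent methods to Halpern's iteration, whose convergence must then be supplied. Their result for a general sequence of nonexpansive mappings still assumes summable differences of the mappings. The subsequence method of Maingé [8], used recently by Sulaver [9] for a related problem with freely varying resolvent parameters, avoids such conditions. However, it needs the decrease of the distance to a solution to control the residual of each mapping. That is not available here, since $T$ is applied without relaxation and may be $-I$.

We proceed differently. The error term in the basic recursion is affine in the iterate, so after summation only *weighted means* of the iterates remain. It suffices to show that their weak cluster points lie in $\Omega$, and for this no two iterations have to be compared.

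The argument for means is borrowed from the nonlinear ergodic theorems of Baillon [10] and Brézis and Browder [11], and the property of the weights that it uses is Lorentz's strong regularity [12]. Bauschke and Gao [13] give a recent account of such weights. The view of Halpern's iteration as a nonlinear Cesàro mean goes back to Wittmann [5], and Shioji and Takahashi [14] analysed that iteration with Banach limits, in combination with asymptotic regularity. Our contribution is to let the means produced by the recursion itself replace asymptotic regularity.

## 2 Some basic results

We use the characterization $\langle z-P_Cz,y-P_Cz\rangle\le0$ for $y\in C$, and the identity
$$\sum_i\theta_i\|\xi_i-p\|^2=\|y-p\|^2+\sum_i\theta_i\|\xi_i-y\|^2, \tag{2.1}$$
valid for a convex combination $y=\sum_i\theta_i\xi_i$ and any $p\in H$.

Expanding the square shows that $I-\mu F$ has Lipschitz constant $\sqrt{1-2\mu\eta+\mu^2\kappa^2}=1-\tau$. Since $I-\lambda\mu F=(1-\lambda)I+\lambda(I-\mu F)$, we get the well-known bound (cf. Yamada [15])
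$$\|(I-\lambda\mu F)x-(I-\lambda\mu F)y\|\le(1-\lambda\tau)\|x-y\|,\qquad x,y\in C,\ 0\le\lambda\le1. \tag{2.2}$$

If $u$ and $u'$ solve (1.3) for the data $(x,r)$ and $(x',r')$, test each inequality at the other solution and add. By (E1),
$$\Big\langle\frac{x-u}{r}-\frac{x'-u'}{r'},\,u-u'\Big\rangle\ge0. \tag{2.3}$$

Now let $a,c\in(0,1)$, and let $\{\lambda_n\}\subset(0,1)$ have divergent sum. Define
$$Q_0=1,\qquad Q_n=\frac{Q_{n-1}}{1-c\lambda_n}.$$
Given numbers $t_k\in[a\lambda_k,\lambda_k]$ and a sequence $\{\xi_k\}$ in $\mathbb R$ or $H$, set
$$b_k=Q_kt_k,\qquad B_n=\sum_{k=1}^nb_k,\qquad M_n(\xi_k)=\frac1{B_n}\sum_{k=1}^nb_k\xi_k .$$
Here $k$ is always the summation index. As $Q_k-Q_{k-1}=c\lambda_kQ_k\ge c\lambda_k$, we have
$$Q_n\to\infty,\qquad a(Q_n-1)\le cB_n\le Q_n. \tag{2.4}$$
In particular $B_n\to\infty$, so $\xi_k\to0$ implies $M_n(\xi_k)\to0$.

**Lemma 2.1** *Suppose also that $\lambda_k\to0$ and $|t_k-t_{k-1}|\le\varepsilon_k\lambda_k+\sigma_k$ for $k\ge2$, where $\varepsilon_k,\sigma_k\ge0$, $\varepsilon_k\to0$ and $\sum\sigma_k<\infty$. Then $M_n(\xi_{k+1}-\xi_k)\to0$ for every bounded sequence $\{\xi_k\}$.*

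*Proof* Put $t_0=b_0=\varepsilon_1=0$, $\sigma_1=t_1$ and $V_n=\sum_{k=1}^n|b_k-b_{k-1}|$. From $b_k-b_{k-1}=c\lambda_kb_k+Q_{k-1}(t_k-t_{k-1})$ we obtain
$$\frac{V_n}{B_n}\le M_n\Big(c\lambda_k+\frac{\varepsilon_k}{a}\Big)+\frac{Q_n}{B_n}\sum_{k=1}^n\frac{Q_k}{Q_n}\sigma_k\to0,$$
by (2.4) and dominated convergence. Since $b_n\le V_n$, summation by parts gives
$$B_n\|M_n(\xi_{k+1}-\xi_k)\|=\Big\|b_n\xi_{n+1}-\sum_{k=1}^n(b_k-b_{k-1})\xi_k\Big\|\le2V_n\sup_k\|\xi_k\|.\qquad\square$$

## 3 Main results

The following statement contains [1, Theorem 3.1].

**Theorem 3.1** *Under the standing assumptions of Section 1, suppose that Problem 1.1 is solvable and that*

(C1) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;

(C2) $\lambda_n\to0$ *and* $\sum\lambda_n=\infty$;

(C3) $|\alpha_n\lambda_n-\alpha_{n-1}\lambda_{n-1}|$ *is summable or is* $o(\lambda_n)$;

(C4) $|\lambda_n-\lambda_{n-1}|$ *is summable or is* $o(\lambda_n)$;

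(B) $0<\liminf_n\beta_{n,i}\le\limsup_n\beta_{n,i}<1$ *for* $i=1,\dots,N$.

*Let $\{x_n\}$ be produced by Algorithm 1.1.*

(a) *Problem 1.1 has exactly one solution $x^*$, and $x_n\to x^*$ in norm.*

(b) *If $f\equiv0$, the limit is the only $x^*\in\Omega$ with $\langle Fx^*,x-x^*\rangle\ge0$ and $\langle(\mu F-\gamma S)x^*,x-x^*\rangle\ge0$ for all $x\in\Omega$.*

*Proof* Part (b) is a special case of (a). Let $p$ be any solution of Problem 1.1. We show that $x_n\to p$, which also proves uniqueness.

Choose $a>0$ with $a\le\alpha_n\le1-a$ for all $n$, and define $Q_n$ with $c=a\gamma(1-\rho)$. Write
$$d_n=\|x_n-p\|,\quad v=(\gamma f-\mu F)p,\quad w=(\gamma S-\mu F)p,\quad v_n=\alpha_nv+(1-\alpha_n)w .$$
With $S_0=I$ and $\beta_{n,0}=1$, the point $y_n:=y_{n,N}$ is the convex combination
$$y_n=\sum_{i=0}^N\theta_{n,i}S_iu_n,\qquad\theta_{n,i}=\beta_{n,i}\prod_{j=i+1}^N(1-\beta_{n,j}).$$

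**Step 1.** The sequences $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ are bounded, and
$$\|x_n-u_n\|^2+\sum_{i=0}^N\theta_{n,i}\|S_iu_n-y_n\|^2\le d_n^2-\|y_n-p\|^2, \tag{3.1}$$
$$Q_nd_{n+1}^2\le d_1^2+2\sum_{k=1}^nQ_k\lambda_k\langle v_k,x_{k+1}-p\rangle. \tag{3.2}$$

Taking $x'=u'=p$ in (2.3) gives $\langle x_n-u_n,u_n-p\rangle\ge0$. Hence
$$\|S_iu_n-p\|^2\le\|u_n-p\|^2\le d_n^2-\|x_n-u_n\|^2,$$
and (2.1) yields (3.1). In particular $\|u_n-p\|\le d_n$ and $\|y_n-p\|\le d_n$.

Next, $z_n-p=g_n+\lambda_nv_n$, where
$$g_n=\lambda_n\gamma\big[\alpha_n(f(x_n)-f(p))+(1-\alpha_n)(Sx_n-Sp)\big]+(I-\lambda_n\mu F)Ty_n-(I-\lambda_n\mu F)Tp .$$
By (2.2) and $\gamma\le\tau$,
$$\|g_n\|\le\big[\lambda_n\gamma(1-\alpha_n(1-\rho))+1-\lambda_n\tau\big]d_n\le(1-c\lambda_n)d_n .$$
The characterization of $P_C$ now gives
$$d_{n+1}^2\le\langle z_n-p,x_{n+1}-p\rangle\le(1-c\lambda_n)d_nd_{n+1}+\lambda_n\langle v_n,x_{n+1}-p\rangle. \tag{3.3}$$
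Thus $d_{n+1}\le(1-c\lambda_n)d_n+\lambda_n\|v_n\|$, and by induction $d_n\le\max\{d_1,\|v\|/c,\|w\|/c\}$. Inserting $2d_nd_{n+1}\le d_n^2+d_{n+1}^2$ in (3.3), we also get
$$d_{n+1}^2\le(1-c\lambda_n)d_n^2+2\lambda_n\langle v_n,x_{n+1}-p\rangle .$$
Multiplication by $Q_n$ and summation give (3.2).

**Step 2.** Form the means $M_n$ with $t_k=\alpha_k\lambda_k$ or with $t_k=(1-\alpha_k)\lambda_k$. In both cases, every weak cluster point of $\bar x_n:=M_n(x_k)$ lies in $\Omega$.

By (C1)–(C4), Lemma 2.1 applies to both choices. For bounded sequences, write $\xi_k\sim\zeta_k$ if $M_n(\|\xi_k-\zeta_k\|)\to0$. This equivalence relation is preserved by nonexpansive mappings.

By boundedness, $\|x_{k+1}-Ty_k\|\le\|z_k-Ty_k\|=O(\lambda_k)$. Hence $d_{k+1}\le\|y_k-p\|+o(1)$, and the right side of (3.1) at index $k$ is at most $d_k^2-d_{k+1}^2+o(1)$. Its mean therefore tends to $0$ by Lemma 2.1. Since $\inf_{k,i}\theta_{k,i}>0$ by (B), the Cauchy–Schwarz inequality gives $x_k\sim u_k$ and $S_iu_k\sim y_k$ for $0\le i\le N$. Consequently,
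$$S_ix_k\sim S_iu_k\sim y_k\sim u_k\sim x_k,\qquad Tx_k\sim Ty_k\sim x_{k+1}. \tag{3.4}$$

Let $q$ be a weak cluster point of $\{\bar x_n\}$; then $q\in C$. Let $R$ be one of $T,S_1,\dots,S_N$. By (3.4), either $Rx_k\sim x_k$ or $Rx_k\sim x_{k+1}$. By Lemma 2.1, shifting the index changes the mean of $\|x_k-Rq\|^2$ only by $o(1)$. So in either case
$$M_n(\|x_k-Rq\|^2)=M_n(\|Rx_k-Rq\|^2)+o(1)\le M_n(\|x_k-q\|^2)+o(1).$$
Expanding $x_k-Rq=(x_k-q)+(q-Rq)$ turns this into
$$\|q-Rq\|^2+2\langle\bar x_n-q,q-Rq\rangle\le o(1).$$
Passing to a subsequence on which $\bar x_n\rightharpoonup q$, we find $Rq=q$.

Finally, let $z$ solve (1.3) for $x=q$ and $r=1$. By (2.3),
$$\langle q-z,u_k-z\rangle\le r_k^{-1}\|x_k-u_k\|\,\|u_k-z\|.$$
Take means and use $u_k\sim x_k$ and $\inf r_k>0$ to obtain $\langle q-z,\bar x_n-z\rangle\le o(1)$. Along the same subsequence this gives $z=q$, so (1.3) reads $G(q,y)\ge0$ for all $y\in C$. Thus $q\in\Omega$.

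**Step 3.** $x_n\to p$.

Let $M_n,B_n$ correspond to $t_k=\alpha_k\lambda_k$, and $M_n',B_n'$ to $t_k=(1-\alpha_k)\lambda_k$. Then (3.2) becomes
$$d_{n+1}^2\le\frac{d_1^2}{Q_n}+\frac{2B_n}{Q_n}\langle v,M_n(x_{k+1})-p\rangle+\frac{2B_n'}{Q_n}\langle w,M_n'(x_{k+1})-p\rangle. \tag{3.5}$$
Both sequences of means are bounded, and their weak cluster points lie in $\Omega$ by Step 2 and Lemma 2.1. By (1.1), $\langle v,q-p\rangle\le0$ and $\langle w,q-p\rangle\le0$ for all $q\in\Omega$. So each inner product in (3.5) has nonpositive upper limit. By (2.4), their coefficients lie in $[0,2/c]$ and $Q_n\to\infty$. Hence $d_n\to0$. $\square$

**Remark 3.1** The proof uses (E2) only to choose $z$ in Step 2. Under the hypotheses of [1], that paragraph can be replaced by the following version of Minty's argument, so that no existence theorem is used.

Work along the subsequence, on which $\bar u_n:=M_n(u_k)\rightharpoonup q$. Fix $y\in C$ and $s\in(0,1)$, and put $y^s=sy+(1-s)q$ and $\zeta_n=sy+(1-s)\bar u_n$, so that $\zeta_n\rightharpoonup y^s$. Convexity, monotonicity and (1.3) give
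$$G(\zeta_n,\bar u_n)\le M_n\big(r_k^{-1}\|\zeta_n-u_k\|\,\|x_k-u_k\|\big)\to0 .$$
Hence $0=G(\zeta_n,\zeta_n)\le sG(\zeta_n,y)+o(1)$, and so $\Theta(y,\zeta_n)\le h(\zeta_n,y)+o(1)$. Letting $n\to\infty$ and then $s\to0$, semicontinuity gives $\Theta(y,q)\le h(q,y)$ for every $y\in C$. Applying this at $y^s$, we get
$$0\le s\Theta(y^s,y)+(1-s)\Theta(y^s,q)\le s\Theta(y^s,y)+(1-s)s\,h(q,y).$$
Divide by $s$ and let $s\to0$ to conclude that $G(q,y)\ge0$.

Step 1 alone is enough for the triple hierarchical problem.

**Theorem 3.2** *Under the standing assumptions of Section 1, suppose that $\Xi\ne\emptyset$, $\liminf\alpha_n>0$ and $\sum\lambda_n=\infty$. Then Problem 1.2 has exactly one solution $x^*$. If a sequence produced by Algorithm 1.1 satisfies $\omega_w(x_n)\subset\Xi$, then $x_n\to x^*$ in norm. For $f\equiv0$, the point $x^*\in\Xi$ is characterized by $\langle Fx^*,x-x^*\rangle\ge0$ for all $x\in\Xi$.*

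*Proof* Recall that the fixed point set of a nonexpansive self-mapping of a closed convex subset of $H$ is closed and convex. By (E2) and (2.3), the solution map $x\mapsto u$ of (1.3) with $r=1$ is nonexpansive on $C$, and its fixed point set is $EP(G)$. So $\Omega$ is closed and convex. So is $\Xi$, being the fixed point set of $P_\Omega(I-\mu F+\gamma S)$ on $\Omega$, a mapping with Lipschitz constant $1-\tau+\gamma\le1$. The solutions of Problem 1.2 are the fixed points of $P_\Xi(I-\mu F+\gamma f)$ on $\Xi$. This is a contraction with constant $1-\tau+\gamma\rho<1$, so there is exactly one solution $p$.

Step 1 above used only $p\in\Omega$ and $\alpha_n\ge a>0$, so it applies here. For $q\in\Xi$ we have $\langle v,q-p\rangle\le0$ by (1.2), and $\langle w,q-p\rangle\le0$ because $p\in\Xi$ and $q\in\Omega$. Since $\{x_n\}$ is bounded and $\omega_w(x_n)\subset\Xi$, it follows that
$$e_k:=\max\{0,\langle v_k,x_{k+1}-p\rangle\}\to0 .$$
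With $t_k=\lambda_k$, (3.2) and (2.4) give $d_{n+1}^2\le d_1^2/Q_n+(2/c)M_n(e_k)\to0$. $\square$

**Remark 3.2** The results compare with [1] as follows.

(a) Theorem 3.1 omits conditions (C5) and (C6) of [1], which ask that $|\beta_{n,i}-\beta_{n-1,i}|$ and $|r_n-r_{n-1}|$ be summable or $o(\lambda_n)$. It also replaces $\beta_{n,i}\to\beta_i\in(0,1)$ by the weaker condition (B).

(b) Theorem 3.2 contains [1, Theorem 3.2], which likewise assumes $\omega_w(x_n)\subset\Xi$. It needs none of (C3)–(C6), nor the error bound (C7) of that theorem.

## 4 Applications

As in [1, Section 4], the mappings $S_i$ can encode variational inequalities. Let $A_1,\dots,A_N:C\to H$ be $\delta$-inverse strongly monotone with $\delta>0$, that is,
$$\langle A_ix-A_iy,x-y\rangle\ge\delta\|A_ix-A_iy\|^2,\qquad x,y\in C.$$
Let $VI(C,A_i)$ be the set of $x\in C$ with $\langle A_ix,y-x\rangle\ge0$ for all $y\in C$.

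**Theorem 4.1** *Let $0<\nu\le2\delta$, and take $S_i=P_C(I-\nu A_i)$ in Algorithm 1.1. Assume (E1), (E2), (C1)–(C4) and (B). If system (1.1) is solvable on*
$$\Omega=\operatorname{Fix}(T)\cap EP(G)\cap\bigcap_{i=1}^N VI(C,A_i),$$
*then $\{x_n\}$ converges in norm to its unique solution.*

*Proof* Expanding the square shows that $I-\nu A_i$ is nonexpansive, and the characterization of $P_C$ gives $\operatorname{Fix}(S_i)=VI(C,A_i)$. Now apply Theorem 3.1. $\square$

Unlike (C5) and (C6), condition (C3) cannot be omitted from Theorem 3.1.

**Example 4.1** Take $C=H=\mathbb R$, $F=S_i=I$, $T=-I$, $G=0$, $f\equiv1$, $S\equiv0$ and $\kappa=\eta=\mu=\gamma=1$. Then $\Omega=\{0\}$, so $0$ solves Problem 1.1. Let
$$\lambda_n=\frac1{n+1},\qquad\alpha_n=\frac{2+(-1)^n}4,\qquad\beta_{n,i}=\frac12,\qquad r_n=1 .$$
All hypotheses of Theorem 3.1 other than (C3) hold, and (1.4) reads $(n+1)x_{n+1}=\alpha_n-nx_n$. The numbers $s_n=(-1)^nnx_n$ satisfy $s_{n+1}=s_n-\frac14-\frac12(-1)^n$. Hence $|x_n|\to\frac14$, and $\{x_n\}$ does not converge to the solution.

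## 5 Concluding remarks

The proof of Theorem 3.1 rests on the two estimates (3.1) and (3.2) and one summation by parts. It does without the estimate of $\|x_{n+1}-x_n\|$, the continuity of the resolvent in its parameter, and the inductions through the inner steps of the algorithm. Neither a demiclosedness principle nor a lemma on recursive inequalities is invoked. Conditions (C3) and (C4) enter only through Lemma 2.1, where they make the two means asymptotically invariant under a shift of the index. The parameters $r_n$ and $\beta_{n,i}$ do not appear in the weights, which is why their variation plays no role.
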